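# Almost-Everywhere Rates and the Dimension of Hard Instances for Causal Logistic Bandits with Counterfactual Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning rates on a fixed causal logistic bandit with a counterfactual fairness constraint. Huh, Bae, and Lee (2026) proved that the minimax rate for regret and violation is $T^{2/3}$, using hard instances that change with the horizon. We determine how many fixed instances can be hard. We construct a single three-action problem on which every policy has loss exponent at least $1/2$ almost everywhere. For each $\gamma\in(1/2,2/3]$, the exponent is at least $\gamma$ on a set of fairness tolerances of Hausdorff dimension $2/\gamma-3$, and on a set of parameters of dimension $d-4+2/\gamma$. We then give an algorithm that matches these bounds on every problem with pooled coverage. In particular, its loss is at most $T^{1/2+o(1)}$ for almost every tolerance and for almost every parameter, with no margin or density assumption. We obtain the corresponding sharp results for penalized regret, whose almost-everywhere exponent is $2/3$. Finally, at a finite horizon, the optimal loss averaged over a tolerance interval of length $h$ is $\widetilde\Theta(\min\{V_\star^{1/3}T^{2/3},\sqrt{KV_\star T/h}\})$, apart from initialization and unconstrained regret terms. Here $K$ is the number of actions and $V_\star$ is the target scale of Huh et al.

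## 1 Introduction

In a causal logistic bandit, every context–action pair has a known factual feature and a known counterfactual feature. One unknown parameter determines the mean reward at both. An action is fair if the two means differ by at most a tolerance $\tau$, and the learner competes with the best fair action (Chen et al., 2025, 2026). Only factual rewards are observed, so deciding whether a good action is fair may require playing a bad one.

The closest prior work is Huh et al. (2026). Under a full-rank condition on the pooled factual covariance, they bound regret and violation by
$$\widetilde O\bigl([V_\star\min\{\log K,d\}]^{1/3}T^{2/3}+\kappa d/\sigma_0^2\bigr),$$
and they prove a lower bound matching the leading term. That lower bound uses a new instance for each $T$: the features, the parameters and the tolerance $\tau\asymp T^{-1/3}$ all depend on the horizon. It leaves open whether $T^{2/3}$ is necessary on any fixed instance, and if so on how many.

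With finitely many contexts, a typical instance has a positive gap between $\tau$ and every absolute effect. With a general context distribution, fairness boundaries can be dense, and no instance need have such a gap. We show that an improvement is still possible almost everywhere, and we find its exact limit.

**Results.** The *exponent* of a policy on an instance is the polynomial growth rate of its expected loss, defined in Section 2. We make three contributions.

1. *One problem that is hard at every scale.* We construct a problem, independent of $T$ and $\tau$, on which no policy improves on any entry of Table 1 (Theorem 1). The bound holds for signed regret, even though unfair actions can earn negative regret that pays for exploration.

2. *Matching upper bounds on every problem.* We give an algorithm that explores only after fairness has repeatedly been in doubt. Under the assumptions of Huh et al., it achieves every entry of Table 1 (Theorem 4). Thus the exponent $2/3$ is confined to a zero-dimensional set of tolerances.

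3. *The finite-horizon rate.* Averaging over a tolerance interval of length $h$ gives the rate $\min\{V_\star^{1/3}T^{2/3},\sqrt{KV_\star T/h}\}$ (Theorems 2 and 5). The minimax rate is logarithmic in $K$, whereas the $\sqrt T$ rate necessarily carries a factor $\sqrt K$.

**Table 1.** Sharp bounds for fixed instances. In the last two rows, $\gamma$ is larger than the second entry of its column and at most the first.

| | Regret and violation | Penalized regret |
|---|---|---|
| Exponent at the worst instance | $2/3$ | $1$ |
| Exponent almost everywhere | $1/2$ | $2/3$ |
| Dimension of tolerances with exponent $\ge\gamma$ | $2/\gamma-3$ | $2/\gamma-2$ |
| Dimension of parameters with exponent $\ge\gamma$ | $d-4+2/\gamma$ | $d-3+2/\gamma$ |

Appendix A discusses related work and the sources of our techniques.

## 2 Problem Formulation

We use the model of Huh et al. (2026). A *problem* consists of a context distribution $P_X$, a finite action set $[K]$, feature maps $\phi,\phi^G$ into $\mathbb R^d$, and a parameter set $\Theta\subset\mathbb R^d$. With $\mu(u)=1/(1+e^{-u})$, the reward and the effect are
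$$r_\theta(x,a)=\mu(\phi(x,a)^\top\theta),\qquad \Delta_\theta(x,a)=r_\theta(x,a)-\mu(\phi^G(x,a)^\top\theta).$$
In round $t$ the learner sees an independent context $X_t\sim P_X$, plays $A_t$, and observes a Bernoulli reward with mean $r_\theta(X_t,A_t)$. Below, $(X,A)\sim P_X\otimes\mathrm{Unif}[K]$.

**Assumption 1.** The set $\Theta$ is convex and compact, and all features have norm at most one.

**Assumption 2 (Coverage).** The matrix $\Sigma=\mathbb E[\phi(X,A)\phi(X,A)^\top]$ has smallest eigenvalue $\sigma_0^2>0$.

Let $\kappa$ be the supremum of $1/\dot\mu$ over all factual and counterfactual logits. Let $I(\theta)=\mathbb E[\dot\mu(\phi^\top\theta)\phi\phi^\top]$, where $\phi=\phi(X,A)$. The target scale of Huh et al. is
$$V_\star=\operatorname*{ess\,sup}_x\max_a\max\bigl\{\|\nabla_\theta r_\theta(x,a)\|^2_{I(\theta)^{-1}},\ \|\nabla_\theta\Delta_\theta(x,a)\|^2_{I(\theta)^{-1}}\bigr\}.$$
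It does not depend on $\tau$, and it is at most $\kappa/(4\sigma_0^2)$.

Action $a$ is *fair* at $x$ if $|\Delta_\theta(x,a)|\le\tau$. An *instance* is a pair $(\theta,\tau)\in\Theta\times[0,1]$ for which almost every context has a fair action. All statements about losses are restricted to such pairs. Let $a^\star(x)$ be a best fair action, and put
$$\rho_t=r_\theta(X_t,a^\star(X_t))-r_\theta(X_t,A_t),\qquad v_t=\bigl[|\Delta_\theta(X_t,A_t)|-\tau\bigr]_+ .$$
Summing over $t\le T$, define
$$R_T=\sum_t\rho_t,\qquad R_T^+=\sum_t[\rho_t]_+,\qquad V_T=V_T^{(1)}=\sum_tv_t,\qquad V_T^{(0)}=\sum_t\mathbf 1\{v_t>0\}.$$
The penalized regret of Chen et al. (2025) gives no reward for unfair actions:
$$R_T^{\rm pen}=\sum_t\bigl(r_\theta(X_t,a^\star(X_t))-r_\theta(X_t,A_t)\mathbf 1\{v_t=0\}\bigr).$$
Huh et al. report this quantity in experiments but do not analyze it. We study two losses, indexed by $q\in\{0,1\}$:
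$$L_T^{(1)}=\max\{\mathbb ER_T,\mathbb EV_T\},\qquad L_T^{(0)}=\mathbb ER_T^{\rm pen}.$$
Both satisfy $0\le L_T^{(q)}\le\mathbb E[R_T^++V_T^{(q)}]$. Our lower bounds concern $L_T^{(q)}$, and our upper bounds control the larger quantity.

A policy may be randomized and may depend on the problem, on $T$, and Borel measurably on $\tau$.

**Definition 1 (Exponent).** The exponent of a policy at an instance is
$$\gamma_q(\theta,\tau)=\limsup_{T\to\infty}\frac{\log(1+L_T^{(q)}(\theta,\tau))}{\log T}.$$

We write $\dim$ for Hausdorff dimension. Unless another measure is named, "almost every" refers to Lebesgue measure. The notation $\widetilde O$ hides logarithms of $T$, $K$ and $d$. For $\beta\in[0,1]$, set
$$\Gamma_q(\beta)=\frac2{2+q+\beta}.$$

## 3 The Mass Near a Fairness Boundary

The scale $V_\star$ measures how accurately effects can be estimated. The loss on a fixed instance also depends on how often that accuracy is needed.

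**Definition 2 (Boundary masses).** Fix $(\theta,\tau)$.

- $M^{\rm tol}(\epsilon)$ is the probability that some action satisfies $\bigl||\Delta_\theta(X,a)|-\tau\bigr|\le\epsilon$.
- $M^{\rm par}(\epsilon)$ is the probability that some action at $X$ is fair under one parameter and unfair under another, both in $\{\theta'\in\Theta:\|\theta'-\theta\|_2\le\epsilon\}$.

A margin condition would assume that these masses decay polynomially. Outside a small set of instances, this decay is automatic. Let $p\ge1$ be the dimension of the affine hull of $\Theta$, which we equip with $p$-dimensional Lebesgue measure.

**Proposition 1.** Suppose Assumption 1 holds, and let $\beta\in(0,1)$.

(a) For every $\tau$, we have $\sup_{\epsilon>0}\epsilon^{-\beta}M^{\rm par}(\epsilon)<\infty$ for all $\theta$ outside a set of dimension at most $p-1+\beta$.

(b) For every $\theta$, we have $\sup_{\epsilon>0}\epsilon^{-\beta}M^{\rm tol}(\epsilon)<\infty$ for all $\tau$ outside a set of dimension at most $\beta$.

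Part (a) uses a property of the logistic link: the parameters that make a given action unfair form a union of two convex sets. No lower bound on the gradient of the effect is needed. The proof is in Appendix B.

These masses explain the form of $\Gamma_q$. Reaching accuracy $\epsilon$ takes about $\epsilon^{-2}$ exploration rounds. A fraction $\epsilon^\beta$ of the remaining rounds is then in doubt, and each costs $\epsilon^q$. The two costs balance at $T^{\Gamma_q(\beta)}$.

## 4 Lower Bounds

### 4.1 A Fixed Three-Action Construction

We keep the three action roles of Huh et al.: high-reward ($H$), safe ($S$) and informative ($E$). We use the context to place a fairness boundary at every dyadic rational.

Fix $d\ge2$ and $q\in\{0,1\}$, and let $\Theta=[1,2]^d$. A context is a triple $(j,z,l)$. The level $j\ge1$ has probability $1/(j(j+1))$. Given $j$, the point $z$ is uniform on $Z_j=\{i2^{-j}:1\le i\le2^j\}$. The index $l$ is independent and uniform on $[d]$.

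**Table 2.** Features of the problem $\mathcal P_q$.

| Action | $\phi$ | $\phi^G$ | Role |
|---|---|---|---|
| $H$ | $0$ | $4^{-z}e_1$ | best reward; fairness depends on $\theta_1$ |
| $S$ | $-2^{-qj-2}e_2$ | equal to $\phi$ | always fair; reveals nothing about $\theta_1$ |
| $E$ | $-e_l$ | equal to $\phi$ | always fair; informative and costly |

All logits lie in $[-2,2]$, so $\kappa\le10$. Action $E$ gives $\sigma_0^2\ge1/(3d)$. We consider tolerances in $\mathcal I_0=[\mu(\frac12)-\frac12,\ \mu(1)-\frac12]\approx[0.12,0.23]$.

**Theorem 1 (Lower bound for fixed instances).** On $\mathcal P_q$, every policy satisfies the following.

(a) For every $\tau\in\mathcal I_0$, we have $\gamma_q(\theta,\tau)\ge\Gamma_q(1)$ for almost every $\theta$, and
$$\dim\{\theta:\gamma_q(\theta,\tau)\ge\Gamma_q(\beta)\}\ge d-1+\beta\qquad\text{for all }\beta\in[0,1).$$

(b) For almost every $\theta$, we have $\gamma_q(\theta,\tau)\ge\Gamma_q(1)$ for almost every $\tau\in\mathcal I_0$, and
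$$\dim\{\tau\in\mathcal I_0:\gamma_q(\theta,\tau)\ge\Gamma_q(\beta)\}\ge\beta\qquad\text{for all }\beta\in[0,1).$$
The last set is uncountable even when $\beta=0$.

The proof in Appendix C compares two parameters at distance about $2^{-m}$, on opposite sides of a boundary of level $j\approx\beta m$. There are two obstacles. First, the policy can collect negative regret at other boundaries. For $q=1$, the shrinking reward gap between $H$ and $S$ limits this gain to $T^{o(1)}$ times the violation at the parameters we use. Second, the policy can choose which parameter of each pair suffers. We therefore construct a measure of dimension at least $\beta$, independent of the policy, under which almost every parameter suffers at infinitely many scales.

### 4.2 A Finite-Horizon Lower Bound

The next result shows how far randomizing the tolerance can help at a given horizon.

**Theorem 2 (Lower bound over a tolerance interval).** There are universal constants $c,C>0$ such that the following holds. Let $K\ge4$, $D\ge1$, $T\ge CD$, and let $\mathcal I\subset[0,1/8]$ be a closed interval of length $h>0$. There are a problem with $d=2$ satisfying Assumptions 1 and 2, and parameters $\theta^0,\theta^1$ with $D/25\le V_\star\le80D$, such that for every policy and every $\tau\in\mathcal I$,
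$$L_T^{(1)}(\theta^0,\tau)+L_T^{(1)}(\theta^1,\tau)\ge c\min\left\{D^{1/3}T^{2/3},\ \sqrt{\frac{KDT}{h}}\right\}.$$

In one of the two environments, the loss averaged over $\mathcal I$ is therefore at least half the right-hand side. The construction in Appendix D uses up to $K/2$ actions whose effects are evenly spaced across $\mathcal I$ and whose rewards increase with their effects. The context shifts all these effects together, so every tolerance is equally often near one of them.

## 5 Algorithm and Upper Bounds

### 5.1 Confidence Sets and Undecided Actions

Set $\delta=1/(3T^2)$ and $\lambda=\log(2d/\delta)$. Let $(\phi_s,Y_s)_{s\le n}$ be the features and rewards from $n$ rounds of uniform exploration. Let $J_n(x,a)$ be the effect interval that Huh et al. (2026, Section 5.1) compute from these data, or $[-1,1]$ if their estimator is undefined. Let $W_n(x)$ be the largest length of these intervals over the actions. We also use the parameter set
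$$\mathcal C_n=\Bigl\{\theta'\in\Theta:\|G_n(\theta')\|_\infty\le\sqrt{2\lambda/n}\Bigr\},\qquad G_n(\theta')=\frac1n\sum_{s\le n}\phi_s\bigl(Y_s-\mu(\phi_s^\top\theta')\bigr).$$

**Lemma 1.** Under Assumptions 1 and 2, there are known quantities $\ell=O(\log T+\min\{\log K,d\})$ and $n_0=\widetilde O(\kappa d/\sigma_0^2)$ with the following property. Fix $n\in[n_0,T]$ and draw $T$ further independent contexts. With probability at least $1-3\delta$:

(a) at each of these contexts $x$, we have $\Delta_\theta(x,a)\in J_n(x,a)$ for all $a$, and $W_n(x)\le\epsilon(n):=1024\sqrt{V_\star\ell/n}$;

(b) $\theta\in\mathcal C_n$, and every point of $\mathcal C_n$ is within $\eta(n):=4\kappa\sigma_0^{-2}\sqrt{2d\lambda/n}$ of $\theta$.

Part (a) is the confidence lemma of Huh et al. (2026, Section 5.1), applied to their fixed-length algorithm with horizon $2T$. It fails with probability at most $\delta$. Part (b) is proved in Appendix E.

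At a context $x$, we call an action

- *possibly fair* if $J_n(x,a)$ meets $[-\tau,\tau]$ and the action is fair under some parameter in $\mathcal C_n$;
- *possibly unfair* if $J_n(x,a)\not\subset[-\tau,\tau]$ and the action is unfair under some parameter in $\mathcal C_n$;
- *undecided* if it is both.

### 5.2 Budgeted Explore–Then–Exploit

We keep the optimistic screening and doubling batches of Huh et al., with two changes. A wide interval counts toward further exploration only in rounds with an undecided action. The choice among possibly fair actions is left to an unconstrained logistic bandit algorithm $\mathsf{ALG}$.

Let $\mathsf B(T)$ bound the expected regret of $\mathsf{ALG}$ on every fixed sequence of at most $T$ menus of factual features. We use the second algorithm of Faury et al. (2020), for which $\mathsf B(T)=\widetilde O(d\sqrt T+\kappa d^2)$, with constants depending on the radius of $\Theta$.

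**Algorithm 1 (Budgeted ETE).** The inputs are the problem, $T$, $\tau$ and $q$. Put $n_j=2^jn_0$. The algorithm stops after $T$ rounds in total.

1. Explore uniformly for $n_0$ rounds. Set $j=0$ and $U=0$.
2. Observe a context $x$, and classify the actions using the $n_j$ exploration observations.
3. Offer $\mathsf{ALG}$ the possibly fair actions, or all actions if there are none. Play its choice and pass it the reward.
4. If some action is undecided, increase $U$ by $\min\{1,W_{n_j}(x)\}$ when $q=1$, and by $1$ when $q=0$.
5. If $U\ge n_j$, explore uniformly for the next $n_j$ rounds, increase $j$ by one, and reset $U=0$. In either case, return to step 2.

**Theorem 3 (Instance bound).** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$\mathbb E[R_T^++V_T^{(q)}]\le\mathsf B(T)+2n_0+2+6\sum_{j:\,n_j\le T}\min\{n_j,\ T\epsilon(n_j)^qM_j\},\tag{1}$$
where $M_j=\min\{M^{\rm tol}(\epsilon(n_j)),\ M^{\rm par}(\eta(n_j))\}$.

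*Proof sketch.* The counter $U$ bounds the violation in the current phase, and it also bounds the length of any batch it triggers. It never exceeds $n_j+1$, and it grows only at contexts near a fairness boundary. ∎

### 5.3 Matching the Lower Bounds

**Theorem 4 (Upper bound for fixed instances).** On every problem satisfying Assumptions 1 and 2, Algorithm 1 has $\gamma_q\le\Gamma_q(0)$ at every instance. Moreover:

(a) For every $\tau$, we have $\gamma_q(\theta,\tau)\le\Gamma_q(1)$ for almost every $\theta$, and
$$\dim\{\theta:\gamma_q(\theta,\tau)\ge\Gamma_q(\beta)\}\le p-1+\beta\qquad\text{for all }\beta\in[0,1).$$

(b) For every $\theta$, we have $\gamma_q(\theta,\tau)\le\Gamma_q(1)$ for almost every $\tau$, and
$$\dim\{\tau:\gamma_q(\theta,\tau)\ge\Gamma_q(\beta)\}\le\beta\qquad\text{for all }\beta\in[0,1).$$

Substituting $\beta=2/\gamma-2-q$ in Theorems 1 and 4 gives Table 1. The constants behind these exponents depend on the instance. The next bound is uniform.

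**Theorem 5 (Finite-horizon upper bound).** Under Assumptions 1 and 2, Algorithm 1 with $q=1$ satisfies, for every $\theta$ and every tolerance interval $\mathcal I$ of length $h>0$,
$$\frac1h\int_{\mathcal I}\mathbb E[R_T^++V_T]\,d\tau\le\mathsf B(T)+\widetilde O\left(\frac{\kappa d}{\sigma_0^2}+\min\left\{V_\star^{1/3}T^{2/3},\ \sqrt{\frac{KV_\star T}{h}}\right\}\right).$$
With the first term of the minimum, the bound also holds at each individual tolerance.

On the family in Theorem 2, the two additive terms are $\widetilde O(\sqrt T+D)$, so Theorems 2 and 5 match up to logarithms. Averaging improves the rate in the regime $K/h\ll(T/V_\star)^{1/3}$.

**Remark.** We do not claim that the tests over $\mathcal C_n$ are computationally efficient. They are needed only for Theorem 4(a). Without them, (1) holds with $M_j=M^{\rm tol}(\epsilon(n_j))$, and all other conclusions of Theorems 4 and 5 are unchanged.

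## Appendix A: Related Work

**Counterfactual fairness in bandits.** The model is due to Chen et al. (2025), and Chen et al. (2026) study it under a per-action diversity condition. Huh et al. (2026) introduce $V_\star$ and give the minimax analysis under pooled coverage. We use their effect intervals and adapt their two-environment testing argument. We know of no earlier almost-everywhere rates or dimension bounds for this model.

**Benign instances.** In finite partial monitoring, Bartók et al. (2012) obtain $\widetilde O(\sqrt T)$ regret in hard games when the environment stays away from the boundaries that are not locally observable. Their algorithm also limits costly exploration to unresolved comparisons. They have finitely many boundaries, while the boundaries of $\mathcal P_q$ are dense.

Margin conditions originate in classification (Mammen and Tsybakov, 1999) and are common in contextual bandits (Goldenshluger and Zeevi, 2013). Proposition 1 bounds the set on which such a condition fails. Kannan et al. (2018) perturb the contexts in every round, whereas Theorem 5 randomizes one scalar once.

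**Lower bounds for fixed instances.** Combining infinitely many scales in one distribution and applying Fatou's lemma is an established method in statistical learning (Antos and Lugosi, 1998; Bousquet et al., 2021). Kleinberg et al. (2019) use multiscale instances for Lipschitz bandits, where dimension describes the arms rather than the set of hard instances. Our measures are dyadic versions of those behind the Jarník–Besicovitch theorem on well-approximable numbers (Falconer, 2003, Chapter 10).

## Appendix B: Proof of Proposition 1

In both parts we verify the hypothesis of the counting lemma, Lemma 8. Let $\epsilon=2^{-k}$.

**Part (b).** For a dyadic interval $Q$ of length $\epsilon$, let $3Q$ be its closed $\epsilon$-neighborhood. A point belongs to at most four such neighborhoods. Hence
$$\sum_Q\sup_{\tau\in Q}M^{\rm tol}(\epsilon)\le\sum_{a}\sum_Q\mathbb P\bigl(|\Delta_\theta(X,a)|\in3Q\bigr)\le4K.$$

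**Part (a).** We first show that the open set $\{(u,v):\mu(u)-\mu(v)>\tau\}$ is convex. It is empty if $\tau=1$. Otherwise, it is the strict epigraph of $f(v)=\mu^{-1}(\mu(v)+\tau)$ over the interval where $\mu(v)<1-\tau$. With $w=\mu(v)$,
$$f'(v)=\frac{w}{w+\tau}\cdot\frac{1-w}{1-w-\tau}.$$
Both factors are positive and nondecreasing in $w$, so $f$ is convex.

Identify the affine hull of $\Theta$ isometrically with $\mathbb R^p$. Logits are affine in $\theta$, so for each $(x,a)$ the sets $\mathcal U^\pm=\{\theta:\pm\Delta_\theta(x,a)>\tau\}$ are open and convex.

Take a closed ball $B$ with $\Theta$ in its interior. Then $\partial\mathcal U^\pm\cap\Theta$ lies in the boundary of the compact convex set $\overline{\mathcal U^\pm\cap B}$. When this set is nonempty, nearest-point projection onto it is 1-Lipschitz. The projection maps $\partial B$ onto its boundary, as one sees by following an outer normal ray from any boundary point. Thus $\partial\mathcal U^\pm\cap\Theta$ can be covered by $C_1\epsilon^{1-p}$ balls of radius $\epsilon$, where $C_1$ depends only on $B$.

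For a dyadic cube $Q$ of side $\epsilon$, put $Q^+=\{\theta\in\Theta:\operatorname{dist}(\theta,Q)\le\epsilon\}$. Say that $(x,a)$ *splits* $Q$ if it is fair under one point of $Q^+$ and unfair under another. In that case the convex set $Q^+$ meets $\partial\mathcal U^+\cup\partial\mathcal U^-$. Each pair $(x,a)$ therefore splits at most $C_2\epsilon^{1-p}$ cubes, with $C_2$ independent of the pair. It follows that
$$\sum_Q\sup_{\theta\in Q\cap\Theta}M^{\rm par}(\epsilon)\le\sum_a\mathbb E\,\#\{Q:(X,a)\text{ splits }Q\}\le KC_2\epsilon^{1-p}.\qquad∎$$

## Appendix C: Proof of Theorem 1

### C.1 Properties of the Construction

For $\tau\in\mathcal I_0$, let $b=\mu^{-1}(1/2+\tau)\in[1/2,1]$. Define the *offset* of the instance by
$$u=\log_4(\theta_1/b)\in[0,1].$$

**Lemma 2.** At a context $(j,z,l)$ the following hold.

1. $H$ has reward $1/2$ and is fair exactly when $u\le z$. If $u>z$, its violation is at least $(u-z)/15$.
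2. $S$ is fair and has reward $1/2-g_j$, where $2^{-qj}/20\le g_j\le2^{-qj}/8$.
3. $E$ is fair, and its reward is at least $1/10$ below that of $S$.

*Proof.* The counterfactual logit of $H$ is $4^{-z}\theta_1=b4^{u-z}\in(0,2]$, and $H$ is fair exactly when this is at most $b$. Since $\dot\mu\ge1/10$ on $[-2,2]$, the violation for $u>z$ is
$$\mu(b4^{u-z})-\mu(b)\ge\frac{b\log4}{10}(u-z)\ge\frac{u-z}{15}.$$
The logit of $S$ lies in $[-2^{-qj-1},-2^{-qj-2}]$, and $1/5\le\dot\mu\le1/4$ on $[-1/2,0]$. This gives item 2. The logit of $E$ is at most $-1$, and $\mu(-1/2)-\mu(-1)>1/10$. ∎

The next lemma limits the use of negative regret. For $\Lambda\ge1$, call $u$ *$(\Lambda,N)$-separated* if $u-z\ge2^{-j}/\Lambda$ whenever $j\le N$, $z\in Z_j$ and $z<u$.

**Lemma 3.** Every instance satisfies $\mathbb EV_T^{(q)}\le3L_T^{(q)}$. If its offset is $(\Lambda,N)$-separated and $T\le2^N$, then also
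$$\mathbb ER_T^+\le3\Lambda\bigl(1+L_T^{(q)}\bigr).$$

*Proof.* Let $q=0$. A fair round contributes $\rho_t\ge0$ to $R_T^{\rm pen}$. An unfair round contributes the optimal fair reward, which is at least $\max\{\rho_t,1/3\}$. Hence $R_T^+\le R_T^{\rm pen}$ and $V_T^{(0)}\le3R_T^{\rm pen}$.

Let $q=1$. The first claim is immediate. Regret is negative only when $H$ is played at a context with $z<u$, and then $\rho_t=-g_j$. If $j\le N$, separation and Lemma 2 give
$$g_j\le2^{-j}/8\le\Lambda(u-z)/8\le2\Lambda v_t.$$
If $j>N$, then $g_j\le2^{-N}\le1/T$. Therefore $R_T^+\le R_T+2\Lambda V_T+1$, and taking expectations proves the claim. ∎

**Lemma 4.** Let $1\le j\le m$, $z\in Z_j$ and $T=2^{(2+q)m+j}$. Fix $\tau\in\mathcal I_0$. Suppose $\theta,\theta'\in\Theta$ differ only in the first coordinate, and their offsets satisfy
$$u\le z,\qquad u'=u+2^{-m}\ge z+2^{-m-1}.$$
Then every policy has
$$\mathbb E_\theta R_T^++\mathbb E_{\theta'}V_T^{(q)}\ge\frac{4^m}{180\,j(j+1)}.$$

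*Proof.* Only $E$ has different reward laws under the two parameters. Its logits differ by at most $|\theta_1-\theta_1'|\le(2\log4)2^{-m}<\sqrt8\cdot2^{-m}$. Let $N_E$ count the plays of $E$.

*Case 1: $\mathbb E_\theta N_E\ge4^m$.* Lemma 2 gives $\mathbb E_\theta R_T^+\ge4^m/10$.

*Case 2: $\mathbb E_\theta N_E<4^m$.* Let $F$ be the set of contexts whose first two entries are $(j,z)$, so that $P_X(F)=2^{-j}/(j(j+1))$. The testing lemma, Lemma 7, applies with $\mathcal K\le1$. For every $t$ it gives
$$\mathbb P_\theta(X_t\in F,\,A_t\ne H)+\mathbb P_{\theta'}(X_t\in F,\,A_t=H)\ge P_X(F)/6.$$
By Lemma 2, the first event adds at least $g_j\ge2^{-qm}/30$ to $R_T^+$. The second adds at least $2^{-qm}/30$ to $V_T^{(q)}$. Summing over $t$ gives $T\,P_X(F)\,2^{-qm}/180$, which is the stated bound. ∎

### C.2 A Measure on Hard Offsets

Fix $\beta\in[0,1]$. Choose integers $j_k\le m_k$ with
$$j_1\ge4,\qquad j_{k+1}>5km_k,\qquad j_k/m_k\to\beta,$$
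by taking $m_k=\lceil j_k/\beta\rceil$ if $\beta>0$ and $m_k=kj_k$ if $\beta=0$. Note that $m_{k-1}/j_k\to0$.

Let $\nu_\beta$ be the law of $u=\sum_{i\ge1}\omega_i2^{-i}$, with digits drawn as follows. The *$k$-th block* $(\omega_{j_k},\dots,\omega_{m_k})$ equals $01\cdots1$ or $10\cdots0$, each with probability $1/2$. Every digit outside the blocks is *free* and is a fair bit. All blocks and free digits are independent.

There are infinitely many free digits, so $\nu_\beta$ has no atoms and we may ignore dyadic rationals. For $\beta=1$ every block is a single fair bit, so $\nu_1$ is Lebesgue measure. We need two further properties.

**(P1)** Every interval of length $1/2$ in $[0,1]$ has positive $\nu_\beta$-measure. Indeed, it contains a dyadic interval of length $1/8$, and the first three digits are free.

**(P2)** Every Borel set of positive $\nu_\beta$-measure is uncountable and has dimension at least $\beta$. To see this, let $f(i)$ count the free positions up to $i$. A dyadic interval of length $2^{-i}$ has measure at most $2^{-f(i)}$. For $k\ge2$ and $j_k\le i<j_{k+1}$,
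$$\frac{f(i)}{i}\ge\frac{j_k-1-m_{k-1}+[i-m_k]_+}{i}\ge\frac{j_k-1-m_{k-1}}{m_k},$$
and the right-hand side tends to $\beta$. Lemma 9(a) therefore applies with every exponent below $\beta$. Uncountability follows from the absence of atoms.

**Lemma 5.** Fix a policy, $\tau\in\mathcal I_0$ and $\theta_2,\dots,\theta_d$. Let $\mathcal J$ be the interval of offsets obtained as $\theta_1$ ranges over $[1,2]$; it has length $1/2$. Then $\gamma_q\ge\Gamma_q(\beta)$ for $\nu_\beta$-almost every $u\in\mathcal J$.

*Proof.* For $k\ge2$, put
$$s_k=\lceil\sqrt{m_k}\rceil,\qquad\Lambda_k=2^{m_{k-1}+s_k},\qquad T_k=2^{(2+q)m_k+j_k}\le2^{4m_k}.$$
Viewing the loss as a function of the offset, define
$$B_k=\left\{u\in\mathcal J:\ 1+L_{T_k}^{(q)}(u)\ge\frac{4^{m_k}}{1080\,\Lambda_k\,j_k(j_k+1)}\right\}.$$
The denominator is $2^{o(m_k)}$, and $2m_k/\log_2T_k\to\Gamma_q(\beta)$. Every point of $B_\infty=\limsup_kB_k$ therefore has exponent at least $\Gamma_q(\beta)$. We show that $B_\infty$ has full measure in $\mathcal J$.

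*Step 1: separated offsets.* Let $\mathcal G_k$ be the event that

- the $k$-th block is $01\cdots1$;
- $\omega_{m_k+1}=1$;
- positions $m_{k-1}+1,\dots,5m_k$ contain no $s_k$ consecutive zeros.

The first two conditions have joint probability $1/4$. Given them, exactly one position in the stated range is forced to be zero, and every other position is free or forced to be one. A union bound gives
$$\nu_\beta(\mathcal G_k)\ge\tfrac14\bigl(1-5m_k2^{1-s_k}\bigr)=\tfrac14-o(1).$$
Let $u\in\mathcal G_k$ and $i\le4m_k$. One of the $s_k$ digits after position $\max\{i,m_{k-1}\}$ equals one. Thus $u$ exceeds its truncation to $i$ digits by at least $2^{-i}/\Lambda_k$. So $u$ is $(\Lambda_k,4m_k)$-separated.

*Step 2: pairing.* For $u\in\mathcal G_k$, let $u'=u+2^{-m_k}$. This changes the $k$-th block to $10\cdots0$ and leaves all other digits unchanged. Let $z\in Z_{j_k}$ be the truncation of $u'$ to $j_k$ digits. Then $u<z$, and $u'\ge z+2^{-m_k-1}$ because $\omega_{m_k+1}=1$. If $u,u'\in\mathcal J$, Lemmas 3 and 4 give
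$$3\Lambda_k\bigl(1+L_{T_k}^{(q)}(u)\bigr)+3L_{T_k}^{(q)}(u')\ge\frac{4^{m_k}}{180\,j_k(j_k+1)}.$$
Hence at least one of $u,u'$ belongs to $B_k$.

*Step 3: full measure.* Fix a dyadic interval $Q\subset\mathcal J$ of length $2^{-i}$, and take $k$ with $m_{k-1}\ge i$. The event $\mathcal G_k$ depends only on digits after position $m_{k-1}$, so it is independent of $Q$. The map $u\mapsto u'$ sends $\mathcal G_k\cap Q$ to a disjoint subset of $Q$, and it preserves $\nu_\beta$ there because the two block patterns are equally likely. By Step 2,
$$\nu_\beta(B_k\cap Q)\ge\nu_\beta(\mathcal G_k)\,\nu_\beta(Q).$$
The reverse Fatou lemma gives $\nu_\beta(B_\infty\cap Q)\ge\nu_\beta(Q)/4$.

By Lévy's zero–one law, the conditional probability of $B_\infty$ given the first $i$ digits converges $\nu_\beta$-almost surely to $\mathbf 1_{B_\infty}$. At $\nu_\beta$-almost every interior point of $\mathcal J$, this limit is at least $1/4$, so it equals one. ∎

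### C.3 Main Proof of Theorem 1

**Part (a).** Fix $\tau$. Lemma 5 with $\beta=1$ and Fubini's theorem give the almost-everywhere claim.

For $\beta<1$, fix $\theta_2,\dots,\theta_d$. By Lemma 5, (P1) and (P2), the offsets with $\gamma_q\ge\Gamma_q(\beta)$ form a nonempty set of dimension at least $\beta$. The map $u\mapsto\theta_1=b4^u$ is bi-Lipschitz, so the same holds for the corresponding values of $\theta_1$. This is true for every $(\theta_2,\dots,\theta_d)$, and Lemma 9(b) gives dimension at least $d-1+\beta$.

**Part (b).** Put $y=\log_4b\in[-1/2,0]$ and $w=\log_4\theta_1=u+y\in[0,1/2]$. Use $(u,y,\theta_2,\dots,\theta_d)$ as coordinates for the instances. The set where $\gamma_q<\Gamma_q(\beta)$ is Borel. By Lemma 5 and Fubini's theorem, it is null for $\nu_\beta\otimes\mathrm{Leb}$.

The shear $(u,y)\mapsto(u,u+y)$ preserves this product measure. Applying Fubini's theorem again shows that, for almost every $\theta$,
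$$\gamma_q\bigl(\theta,\ \mu(4^{w-u})-\tfrac12\bigr)\ge\Gamma_q(\beta)\qquad\text{for $\nu_\beta$-almost every }u\in[w,w+\tfrac12].$$
The map from $u$ to the displayed tolerance is bi-Lipschitz onto $\mathcal I_0$. Taking $\beta=1$ gives the almost-everywhere claim. For a fixed $\beta<1$, (P1) and (P2) give uncountability and dimension at least $\beta$.

Finally, discard the exceptional parameters for all rational $\beta$. The set $\{\tau:\gamma_q\ge\Gamma_q(\beta)\}$ grows with $\beta$, so approximation from below extends the bound to all $\beta\in[0,1)$. ∎

## Appendix D: Proof of Theorem 2

### D.1 Construction of the Hard Family

Write $\mathcal I=[\tau_0,\tau_0+h]$, and define
$$h'=\frac{h}{\lfloor K/2\rfloor-1},\qquad a_0=\frac{2D}{125T},\qquad\alpha=\max\{a_0^{1/3},(a_0h')^{1/4}\},$$
$$s=\max\{\alpha,h'\},\qquad g=\frac\alpha4,\qquad m=\lceil h/s\rceil+1.$$
For $C$ large enough, $\alpha\le1/64$. We also have $s\le1/8$, $m\le K/2$, $h\le(m-1)s\le h+s$ and $h'\le5h/K$. Since $\alpha^4/s=\min\{\alpha^3,\alpha^4/h'\}=a_0$,
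$$\mathcal L:=\frac{Tg^2}{s}=\frac{D}{1000\alpha^2}\ge c'\min\Bigl\{D^{1/3}T^{2/3},\sqrt{KDT/h}\Bigr\}\tag{2}$$
for a universal $c'>0$.

The context $(x,\xi)$ is uniform on $[0,1]\times\{-1,1\}$. For $k\in[m]$, put
$$r_k=\tfrac12+kg,\qquad t_k=\tau_0+(k-2+x)s.$$
There are $m$ actions $H_k$ and $K-m$ copies of an action $E$, with features
$$\phi(H_k)=\bigl(\tfrac14\mu^{-1}(r_k),\ 0\bigr),\qquad\phi^G(H_k)=\bigl(\tfrac14\mu^{-1}(r_k+[t_k]_+),\ \tfrac12\bigr),$$
$$\phi(E)=\phi^G(E)=\Bigl(-\tfrac14,\ \tfrac{\xi}{2\sqrt D}\Bigr).$$
Let $\theta^0=(4,0)$ and $\theta^1=(4,40\alpha)$, and let $\Theta$ be the segment between them. Action $E$ is always fair.

**Lemma 6.** This problem satisfies Assumptions 1 and 2, with $\kappa\le10$ and $\sigma_0^2\ge1/(32D)$. At both parameters, $D/25\le V_\star\le80D$.

*Proof.* We have $mg\le h/4+\alpha/2<1/20$ and $t_k\le\tau_0+h+s\le1/4$. Hence $r_k+[t_k]_+\in[1/2,4/5]$. As $\log4+20\alpha<2$, all logits over $\Theta$ lie in $[-2,2]$. All feature norms are at most one.

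Averaging over $\xi$ makes $\Sigma$ diagonal. At least half of the actions are copies of $E$, so $\Sigma_{11}\ge1/32$ and $1/(8D)\le\Sigma_{22}\le1/(4D)$. Thus $V_\star\le\kappa/(4\sigma_0^2)\le80D$.

The second coordinate of $\nabla_\theta\Delta_\theta$ at $H_1$ has absolute value at least $1/20$, while $I(\theta)_{22}\le1/(16D)$. By Cauchy–Schwarz, $V_\star\ge(1/20)^2/I(\theta)_{22}\ge D/25$. ∎

### D.2 Main Proof of Theorem 2

Fix $\tau\in\mathcal I$ and a policy. Under $\theta^0$, action $H_k$ is fair exactly when $t_k\le\tau$. Since $t_1\le\tau_0$, the best fair action is $H_{k^\star}$, where $k^\star=\max\{k:t_k\le\tau\}$. The one-round cost $\rho_t+v_t$ under $\theta^0$ is

- at least $1/2-\mu(-1)>1/5$ for $E$;
- at least $g$ for $H_k$ with $k<k^\star$, and zero for $k=k^\star$;
- equal to $t_k-\tau-(k-k^\star)g\ge t_{k^\star+1}-\tau-g$ for $k>k^\star$, because $s\ge g$.

The cost is thus always at least $-g$, and it is negative only if some $t_k$ lies in $(\tau,\tau+g)$. The variables $t_k$ are uniform on adjacent intervals of length $s$, so this has probability at most $g/s$. Negative costs therefore lower $\mathbb E_0[R_T+V_T]$ by at most $Tg^2/s=\mathcal L$.

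Let $F$ be the event that some $t_k$ lies in $(\tau-\alpha,\tau]$. Since $\alpha\le s$, such an index is unique and equals $k^\star$. The ranges of the $t_k$ cover $[\tau_0-s,\tau_0+h]$, so $P_X(F)=\alpha/s$.

Under $\theta^1$, the counterfactual logit of each $H_k$ increases by $20\alpha$, so its absolute effect is at least $t_k+2\alpha$. On $F$, every $H_k$ with $k\ge k^\star$ therefore has violation at least $\alpha$ under $\theta^1$.

Only the copies of $E$ distinguish the two parameters, and their logits differ by $20\alpha/\sqrt D$. Let $N_E$ count their plays.

*Case 1: $\mathbb E_0N_E\ge D/(100\alpha^2)$.* Then
$$\mathbb E_0[R_T+V_T]\ge\frac{D}{500\alpha^2}-\mathcal L=\mathcal L.$$

*Case 2: $\mathbb E_0N_E<D/(100\alpha^2)$.* Apply Lemma 7 with $\mathcal K\le1/2$ to the event $\mathcal A_t=\{A_t=H_k\text{ for some }k\ge k^\star(X_t)\}$. This gives
$$\mathbb P_0(X_t\in F,\ \mathcal A_t^c)+\mathbb P_1(X_t\in F,\ \mathcal A_t)\ge\frac{\alpha}{2s}.$$
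The first event costs at least $g$ under $\theta^0$. The second has violation at least $\alpha\ge g$ under $\theta^1$. Hence
$$\mathbb E_0[R_T+V_T]+\mathbb E_1V_T\ge\frac{Tg\alpha}{2s}-\mathcal L=\mathcal L.$$

In both cases, $2L_T^{(1)}(\theta^0,\tau)+L_T^{(1)}(\theta^1,\tau)\ge\mathcal L$. The theorem follows from (2). ∎

## Appendix E: Proofs of Theorems 3–5

**Proof of Theorem 3.** The claim is trivial if $n_0\ge T$. Otherwise, observe that each round is assigned to exploration or exploitation before its context arrives. We may therefore generate the run from three independent streams: uniform exploration observations, $T$ exploitation contexts, and the noise in the exploitation rewards.

The schedule and the menus offered to $\mathsf{ALG}$ depend only on the first two streams. Conditioning on them shows that the expected regret of $\mathsf{ALG}$ against the best actions in its menus is at most $\mathsf B(T)$.

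Apply Lemma 1 to each prefix of length $n_j\le T$ of the exploration stream, together with the exploitation contexts. All these conclusions hold with probability at least $1-3T\delta=1-1/T$. The complement contributes at most $2$ to (1). We work on the good event from now on.

Every fair action is possibly fair. Hence $a^\star(x)$ is in every menu, and $[\rho_t]_+$ in an exploitation round is at most the regret of $\mathsf{ALG}$ in that round.

Every unfair action is possibly unfair, so an unfair action in the menu is undecided. The interval of an undecided action contains the true effect and at least one of $\pm\tau$. Such an action therefore satisfies
$$\bigl||\Delta_\theta(x,a)|-\tau\bigr|\le W_{n_j}(x)\le\epsilon(n_j).\tag{3}$$

Let $U_j$ be the final value of the counter in phase $j$, or zero if that phase is never reached. By (3) and step 4, exploitation contributes at most $\sum_jU_j$ to $V_T^{(q)}$. A batch of length $n_j$ starts only if $U_j\ge n_j$. So there are at most $n_0+\sum_jU_j$ exploration rounds, and each contributes at most $2$. Apart from the regret of $\mathsf{ALG}$, the total is at most $2n_0+3\sum_jU_j$.

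It remains to bound $U_j$. Increments are at most one, so $U_j\le2n_j$. Let $N_j$ count the contexts in the whole exploitation stream that belong to both events defining $M^{\rm tol}(\epsilon(n_j))$ and $M^{\rm par}(\eta(n_j))$. Then $\mathbb EN_j\le TM_j$. By (3) and Lemma 1(b), every context with an undecided action in phase $j$ is counted. Thus $U_j\le\min\{2n_j,\epsilon(n_j)^qN_j\}$, and taking expectations gives (1). ∎

**Proof of Theorem 4.** Fix an instance and $\beta'\in[0,1)$. Suppose that one of the two boundary masses is at most a constant times $\epsilon^{\beta'}$ for all $\epsilon>0$. Both $\epsilon(n)$ and $\eta(n)$ are $O(\sqrt{(\log T)/n})$, with constants depending on the instance. Each of the $O(\log T)$ summands in (1) is then at most
$$\sup_{n>0}\min\Bigl\{n,\ C'T\bigl((\log T)/n\bigr)^{(q+\beta')/2}\Bigr\}=T^{\Gamma_q(\beta')+o(1)}.$$
Since $\mathsf B(T)+n_0\le T^{1/2+o(1)}$ and $\Gamma_q(\beta')\ge1/2$, we obtain $\gamma_q\le\Gamma_q(\beta')$. The hypothesis always holds for $\beta'=0$, which proves the first claim.

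For $\beta'\in(0,1)$, the exceptional sets in Proposition 1 have Lebesgue measure zero. Letting $\beta'\uparrow1$ along a sequence proves the almost-everywhere claims.

Finally, $\Gamma_q$ is strictly decreasing. An instance with $\gamma_q\ge\Gamma_q(\beta)$ must therefore lie in the exceptional set for every $\beta'\in(\beta,1)$. Letting $\beta'\downarrow\beta$ gives both dimension bounds. ∎

**Proof of Theorem 5.** Put $A_0=1024^2V_\star\ell$, so that $\epsilon(n)^2=A_0/n$. Since $M_j\le1$, each summand in (1) is at most $A_0^{1/3}T^{2/3}$.

By Fubini's theorem, $\int_0^1M^{\rm tol}(\epsilon)\,d\tau\le2K\epsilon$. The average of the $j$-th summand over $\mathcal I$ is therefore also at most
$$\min\left\{n_j,\ \frac{2KTA_0}{hn_j}\right\}\le\sqrt{\frac{2KTA_0}{h}}.$$
There are $O(\log T)$ summands, and $\ell=O(\log(KT))$. ∎

### E.1 Proof of Lemma 1(b)

Increase $n_0$ if necessary so that $n_0\ge8\lambda/\sigma_0^2$. Each coordinate of $G_n(\theta)$ is an average of independent centered variables in $[-1,1]$. By Hoeffding's inequality, $\theta\in\mathcal C_n$ except with probability $2de^{-\lambda}=\delta$. By the matrix Chernoff bound (Tropp, 2015), $\frac1n\sum_s\phi_s\phi_s^\top\succeq(\sigma_0^2/2)I_d$ except with probability $de^{-n\sigma_0^2/8}\le\delta$.

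On these two events, the mean value theorem gives, for every $\theta'\in\mathcal C_n$,
$$\frac{\sigma_0^2}{2\kappa}\|\theta'-\theta\|_2^2\le\langle G_n(\theta)-G_n(\theta'),\ \theta'-\theta\rangle\le2\sqrt{\frac{2d\lambda}{n}}\ \|\theta'-\theta\|_2.$$
Hence $\|\theta'-\theta\|_2\le\eta(n)$. ∎

## Appendix F: Technical Lemmas

**Lemma 7 (Testing).** Run one policy under two parameters of the same problem, with the same tolerance and horizon. Suppose the factual logits differ only for actions in a set $\mathcal E$, and there by at most $\zeta$. Let $N_E$ count the plays in $\mathcal E$, and put $\mathcal K=\zeta^2\,\mathbb E_0N_E/8$. For every $t\le T$, every measurable set of contexts $F$, and every event $\mathcal A$ determined by $(X_t,A_t)$,
$$\mathbb P_0(X_t\in F,\ \mathcal A^c)+\mathbb P_1(X_t\in F,\ \mathcal A)\ge P_X(F)\max\Bigl\{\tfrac12e^{-\mathcal K},\ 1-\sqrt{\mathcal K/2}\Bigr\}.$$

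*Proof.* Since $\dot\mu\le1/4$, two Bernoulli laws whose logits differ by at most $\zeta$ have KL divergence at most $\zeta^2/8$. By the chain rule, the laws of the first $t-1$ rounds have divergence at most $\mathcal K$.

The context $X_t$ is independent of those rounds. Conditional on $X_t\in F$, the pair $(X_t,A_t)$ is therefore generated from the past by the same Markov kernel under both parameters. The claim follows from data processing and the Bretagnolle–Huber and Pinsker inequalities (Lattimore and Szepesvári, 2020, Chapter 14). ∎

**Lemma 8 (Counting).** Let $\mathcal Y\subset\mathbb R^p$ be bounded, and let $M:\mathcal Y\times(0,\infty)\to[0,1]$ be nondecreasing in its second argument. Suppose that for every $k\ge0$,
$$\sum_Q\sup_{y\in Q\cap\mathcal Y}M(y,2^{-k})\le C\,2^{k(p-1)},$$
where $Q$ ranges over the dyadic cubes of side $2^{-k}$ that meet $\mathcal Y$. Then for $\beta\in(0,1)$, the set of $y$ with $\sup_\epsilon\epsilon^{-\beta}M(y,\epsilon)=\infty$ has dimension at most $p-1+\beta$.

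*Proof.* Call a cube of side $2^{-k}$ *heavy* if its summand exceeds $2^{-k\beta}$. There are at most $C2^{k(p-1+\beta)}$ such cubes. By monotonicity, every $y$ in the stated set lies in heavy cubes for infinitely many $k$. So for each $k_0$, the heavy cubes with $k\ge k_0$ cover the set.

For $s>p-1+\beta$, the $s$-th powers of their diameters sum to at most $Cp^{s/2}\sum_{k\ge k_0}2^{k(p-1+\beta-s)}$. This tends to zero as $k_0\to\infty$. ∎

We also use two standard facts about dimension.

**Lemma 9.**

(a) *Mass distribution principle* (Falconer, 2003, Chapter 4). If a Borel measure $\nu$ on $\mathbb R$ satisfies $\nu(Q)\le C|Q|^s$ for all dyadic intervals $Q$ of length at most one, then every Borel set of positive $\nu$-measure has dimension at least $s$.

(b) *Slicing* (Mattila, 1995, Theorem 7.7, applied to a coordinate projection). Let $\mathcal S\subset\mathbb R^d$. If $\{t:(t,y)\in\mathcal S\}$ is nonempty and has dimension at least $\beta$ for every $y\in[1,2]^{d-1}$, then $\dim\mathcal S\ge d-1+\beta$.
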